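# Fourth-order moments identify non-resonant linear-Gaussian neural dynamics through an unknown nonlinear behavior readout

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferential subspace identification (PSID) finds the latent neural dynamics behind a behavior in closed form, but a nonlinear readout can hide these dynamics from it completely. Here we keep its linear-Gaussian neural model and let the readout be any unknown function with a finite fourth moment. We prove that one matrix of fourth-order moments has rank equal to the dimension of the behaviorally relevant dynamics, and that its singular value decomposition yields their transition matrix and optimal state estimate. This holds for minimal models and long enough horizons, under a non-resonance condition that almost every transition matrix satisfies. The condition cannot be omitted, and cross-moments of lower order do not suffice.

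For bounded behavior, with the readout, relevant dynamics and signal strength fixed, the required training length is linear in the number of channels, whatever the number of irrelevant states. We give explicit polynomial bounds in terms of conditioning constants when the variables being read out have a symmetric positive definite lag-one covariance or, using sixth-order moments, when the readout is smooth and sampling is fast. An approximate guarantee covers weakly tuned binary spikes with unknown smooth links. Finally, we construct models whose relevant dynamics can be identified from polynomially many samples although decoding needs exponentially many.

## Introduction

Which part of a neural population's dynamics underlies a given behavior, and what is its dimension? Sani, Pesaran and Shanechi answered this question for linear models [1]. Their PSID algorithm projects future behavior onto past neural activity, and the rank of this projection counts the relevant states. The answer is appealing because it needs neither iterative fitting nor a model of the irrelevant dynamics. However, it depends on a linear readout. If behavior is an even function of the state, as a speed or an energy would be, the projection is zero. This is a practical concern, since later work traced much of the nonlinearity in several neural–behavioral datasets to the readout [2].

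Three lines of work bear on this problem. The first extends closed-form identification to measured inputs, smoothing and specified observation families [3–7]. It also handles an unknown output nonlinearity when the linear component of that nonlinearity reveals the dynamics [8]. The second fits recurrent networks [2], which allows flexible readouts but gives no guarantee of recovering the dynamics or their dimension. The third studies unknown functions of a few Gaussian variables from independent samples [9–11]. There, no fixed moment order works for all functions, and low-degree polynomial algorithms can require an arbitrarily high power of the dimension in samples [10,11]. Temporal dependence can remove such barriers for Boolean functions of a fully observed random walk with a known transition law [12,13]. In neural recordings, the state is latent, the dynamics may rotate, and their transition law is the object to be learned.

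Here we develop lifted PSID (LPSID), which requires no knowledge of the readout. We multiply two behavior samples by the surrounding neural activity and treat the product as a new behavior. Its covariance with past neural activity is exactly that of a *linear* readout of the relevant state. Our main theorem shows that, for non-resonant dynamics, this linear readout observes every relevant state, whatever the original readout was. To our knowledge, this is the first such guarantee for a moment method of fixed order in a latent state-space model.

We first state this theorem and its finite-sample version. We then give explicit constants in two regimes, extend the method to weakly tuned spikes, and separate the cost of identification from the cost of decoding. All proofs are in the Supplementary Notes.

## Results

### Overview of LPSID

Let $x_k\in\mathbb R^{n_1}$ be the behaviorally relevant state, $y_k\in\mathbb R^{n_y}$ the neural activity and $z_k\in\mathbb R$ the behavior. We assume

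$$x_{k+1}=Ax_k+w_k,\qquad z_k=g(x_k)+\epsilon_k. \tag{1}$$

The process $(x_k,y_k)$ is stationary, zero-mean and jointly Gaussian, and $A$ is stable. The noise $w_k$ is independent of the states up to time $k$ and of the neural activity before time $k$. We choose a basis with $\operatorname{Cov}(x_k)=I$. We assume that $y$ has a bounded spectral density, scaled so that

$$\operatorname{Var}\Big(\sum_k a_k^Ty_k\Big)\le\sum_k|a_k|^2. \tag{2}$$

Thus $y$ may contain any number of irrelevant states, including states driven by $x$.

The unknown readout $g$ is measurable, with $\mathbb Eg(x_k)=0$ and $\mathbb Eg(x_k)^4<\infty$. The private behavior $\epsilon$ has zero mean and finite variance and is independent of $(x,y)$. Its temporal structure is arbitrary.

Write $\sigma_r$ for the $r$th largest singular value. Throughout, the model is minimal in the following sense.

- **(M1)** The readout $g$ is not constant along any nonzero $A$-invariant subspace.
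- **(M2)** For some $i_0$ and $\kappa>0$, the covariance of $x_k$ with $(y_{k-1};\dots;y_{k-i_0})$ has $\sigma_{n_1}\ge\kappa$.

These conditions say that every state eventually affects behavior and is correlated with past neural activity.

For a horizon $i\ge i_0$, define the past and the surrounding window

$$P_k=(y_{k-1};\dots;y_{k-i}),\qquad W_k=(y_{k-i};\dots;y_{k+i}).$$

Put $\Sigma=\operatorname{Cov}(P_k)$ and $\Delta=\operatorname{Cov}(x_k,P_k)$. The lifted behavior at lag $\tau$ is $(z_kz_{k+\tau}-\mathbb Ez_kz_{k+\tau})W_k$. Its covariance with earlier neural activity is

$$K_{\tau,j}=\mathbb E\big[(z_kz_{k+\tau}-\mathbb Ez_kz_{k+\tau})\,W_kP_{k-j}^T\big]. \tag{3}$$

Stack these blocks vertically over $1\le\tau\le i$ and $0\le j<i$ to form $\mathcal H$. Replacing $j$ by $j+1$ gives $\mathcal H^+$. LPSID applies a singular value decomposition (SVD) to an estimate of $\mathcal H$ (Table 1).

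### LPSID recovers non-resonant dynamics for every readout

Let $\Pi_l$ be the set of products of $l$ eigenvalues of $A$, with repetition allowed and $\Pi_0=\{1\}$. We call $A$ **non-resonant** if the sets $\Pi_l$ are pairwise disjoint. This forces $A$ to be invertible.

For any invertible $A$, the matrix $tA$ is resonant for only countably many $t>0$. Hence almost every matrix is non-resonant. So is every stable invertible matrix whose eigenvalues share one modulus, regardless of its rotation frequencies.

**Theorem 1.** *Suppose that $A$ is non-resonant. There are $i_*$ and $\sigma_*>0$, depending only on $(A,g,i_0,\kappa)$, such that for every $i\ge i_*$,*

$$\operatorname{rank}\mathcal H=n_1,\qquad \sigma_{n_1}(\mathcal H)\ge\sigma_*.$$

*If $\mathcal H=USV^T$ is the compact SVD, then for some invertible $L$,*

$$S^{-1}U^T\mathcal H^+V=LAL^{-1},\qquad V^T\Sigma^\dagger P_k=L\,\mathbb E[x_k\mid P_k]. \tag{4}$$

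The exceptional set of dynamics does not depend on the readout. One non-resonant $A$ works simultaneously for all readouts in the model, including discontinuous and many-to-one ones. A single neural channel suffices if it satisfies (M2).

The extracted state loses no information about future behavior. Indeed, $x_k-\mathbb E[x_k\mid P_k]$, the subsequent state noises and $\epsilon$ are jointly independent of $P_k$. The conditional law of $(z_k,z_{k+1},\dots)$ therefore depends on $P_k$ only through the $n_1$ numbers in (4).

Supplementary Note 3 gives two examples that mark the limits of the theorem. In the first, all neural–behavioral cross-cumulants of order below four vanish. In the second, $A$ is invertible but resonant, and $\operatorname{rank}\mathcal H<n_1$ at every horizon.

### The required training length is linear in the number of channels

LPSID uses one recording of length $N+3i$. Define

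$$p=(2i+1)n_y,\qquad q=i+\sum_{j\ge0}\|A^j\|.$$

Below, $C_0$ is a sufficiently large absolute constant and $0<\delta<1$.

**Theorem 2.** *Suppose that $|g|\le1$, $|\epsilon_k|\le1$ and $\sigma=\sigma_{n_1}(\mathcal H)>0$. Put*

$$e=C_0\,i\sqrt{q\,(p+\log(1/\delta))/N}.$$

*If $e\le\sigma/4$, then with probability at least $1-\delta$, LPSID with threshold $e$ returns the dimension $n_1$. On the same event, for some invertible $L$,*

$$\|L^{-1}\hat AL-A\|\le\frac{5e}{\sigma\kappa^2},\qquad \|L^{-1}\hat V^T-\Delta\|\le\frac{2e}{\sigma}. \tag{5}$$

*If also $\Sigma\succeq\nu I$ and $e\le\nu/2$, the estimated state map satisfies*

$$\|L^{-1}\hat V^T\hat\Sigma^{-1}-\Delta\Sigma^{-1}\|\le\frac{4e}{\sigma\nu}+\frac{2e}{\nu^2}.$$

For non-resonant $A$ and bounded behavior, Theorems 1 and 2 give a small error $\varepsilon$ in (5) with

$$N=O\big((n_y+\log(1/\delta))/\varepsilon^2\big).$$

The constant depends only on $(A,g,i_0,\kappa)$. The number of irrelevant states does not enter, and $\epsilon$ need not be stationary or mixing. Linear dependence on $n_y$ is necessary for recovering the row space of $\Delta$ (Supplementary Note 4).

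### Explicit polynomial bounds hold under lag-one symmetry or fast sampling

The constants in Theorem 1 are not explicit. We next obtain explicit ones in two regimes, neither of which needs non-resonance.

Write $g(x)=f(C_zx)$, where $C_z$ has $m$ orthonormal rows and $m$ is as small as possible. Let $u_k=C_zx_k$ and $R=\operatorname{Cov}(u_{k+1},u_k)$. For $i\ge2$, define

$$\kappa_1=\sigma_{2m}\big(\operatorname{Cov}(W_k,(u_k;u_{k+1}))\big),\qquad \omega=\sigma_{n_1}\big((C_zA^j)_{0\le j\le i-2}\big),\qquad \mu=\sigma_{n_1}(I-A^2).$$

These quantities concern only the linear part of the model. For example, $\omega$ measures observability from $u$. If $y_k$ equals $C_yx_k$ plus independent activity, then $\kappa_1\ge\sigma_{n_1}(C_y)(1-\|R\|)$. Let $f_l$ be the degree-$l$ Hermite component of $f$.

**Theorem 3.** *Suppose that $\kappa_1,\omega>0$.*

*(a) If $R$ is symmetric with smallest eigenvalue $\lambda>0$, then*

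$$\gamma:=\lambda_{\min}\Big(\sum_{l\ge1}\lambda^{l-1}\,\mathbb E\,\nabla f_l\nabla f_l^T\Big)>0,\qquad \sigma_{n_1}(\mathcal H)\ge\tfrac12\kappa\kappa_1\omega\mu\gamma.$$

*(b) For arbitrary $R$, put $\eta=\|R-I\|$. Suppose that $f$ has square-integrable weak derivatives up to order four, with $\mathbb E\nabla f\nabla f^T\succeq2\gamma I$ for some $\gamma>0$ and $\mathbb E\|\nabla^rf\|_F^2\le\Lambda$ for $r=2,3,4$. Suppose also that*

$$\eta\Lambda\le\gamma,\qquad 6\sqrt i\,\eta^2\Lambda\le\gamma\omega\mu. \tag{6}$$

*After appending the sixth-order blocks in Table 1, $\mathcal H$ has rank $n_1$ and*

$$\sigma_{n_1}(\mathcal H)\ge\frac{\kappa\kappa_1^3\omega\mu\gamma}{9\sqrt m}.$$

*For bounded behavior, Theorem 2 holds for this matrix with $e=C_0\,ip^4\sqrt{q/(N\delta)}$.*

The condition on $R$ in part (a) holds whenever the readout depends on one variable with positive lag-one autocorrelation, even if $A$ rotates.

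Part (b) allows rotation among the variables being read out. Suppose that $A=e^{hB}$ samples a fixed stable continuous-time system and that $i$ is of order $1/h$. Then $\eta=O(h)$, $\mu\asymp h$ and $\omega\asymp\sqrt i$, so (6) holds for all sufficiently small $h$.

For bounded behavior, both parts give sample size and running time polynomial in the dimensions, $q$ and the inverses of the displayed conditioning constants.

### LPSID extends to weakly tuned spikes with unknown links

An extension to binary spikes was proposed as future work in [1]. Suppose now that $y$ is hidden. We observe spikes $s_{k,c}\in\{0,1\}$ that are conditionally independent given $(x,y,\epsilon)$, with probabilities $\psi_c(y_{k,c})$. The links $\psi_c$ are unknown and satisfy

$$|\psi_c'|\le1,\qquad|\psi_c''|\le1,\qquad|\mathbb E\psi_c'(y_{k,c})|\ge\alpha>0.$$

Let $\chi^2$ be the largest variance that the whole trajectory of $x$ explains in any one channel of $y$.

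**Theorem 4.** *Suppose that $A$ is non-resonant, $|g|\le1$ and $|\epsilon_k|\le1$. Take $i\ge i_*$ and $\sigma_*$ from Theorem 1, with $\alpha\kappa$ in place of $\kappa$. Put*

$$e=C_0\,i\left(\sqrt{n_1}\,\chi+p\,\delta^{-1/2}(q/N)^{1/4}\right).$$

*If $e\le\sigma_*/4$, then with probability at least $1-\delta$, LPSID applied to the spikes with threshold $e$ returns $n_1$, and*

$$\|L^{-1}\hat AL-A\|\le\frac{5e}{\sigma_*\alpha^2\kappa^2}$$

*for some invertible $L$.*

The term containing $\chi$ does not shrink with more data. It is $O(n_y^{-1/2})$ when a fixed amount of relevant signal is spread evenly over the population.

### Relevant dynamics can be identified long before behavior can be decoded

The relevant dimension is commonly chosen by cross-validated decoding [1,2]. The next result shows that reliance on decoding can be exponentially costly.

**Theorem 5.** *For every sufficiently large $r$, there is a random model of the form (1) with $2r$ channels and two-valued behavior, in which the state occupies a uniformly random set $\mathcal S$ of $r$ channels. With probabilities taken over the model and the data, the following hold.*

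1. *LPSID finds $\mathcal S$ with probability at least $0.9$ from one recording, using $r^{O(1)}$ samples and operations.*
2. *The neural activity alone is independent of $\mathcal S$.*
3. *Any method given $N$ independent draws of $(y_k,z_k)$ finds $\mathcal S$ with probability at most $\binom{2r}{r}^{-1}+N^22^{-r}$.*
4. *Any decoder trained on $N$ samples, consecutive or not, has accuracy at most $\frac12+N2^{-r}$ on an independent recording.*

Here behavior is recorded as 0 or 1, which adds a constant offset to (1) that LPSID removes. Part 1 is a Gaussian counterpart of finding the relevant variables of a Boolean function from a random walk [12].

## Discussion

For non-resonant linear-Gaussian dynamics, the central guarantee of PSID does not need a linear readout. The relevant dimension is still the rank of a moment matrix, and one SVD still yields the dynamics and a sufficient state. Fitting a decoder is then a separate regression problem in $n_1$ variables.

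Ordinary PSID already succeeds for some nonlinear readouts, because it sees their linear Hermite component [8]. That component can vanish, be very weak, or expose only some modes. Adding moments of degree up to $d$ in neural activity, with one behavior factor, only reaches Hermite components of degree up to $d$. Two behavior factors act differently: every Hermite component pairs with itself. The main difficulty is to exclude cancellation, since these pairings have no fixed sign under rotating or non-normal dynamics.

Several ingredients are classical. Reading an average Hessian from Gaussian moments underlies principal Hessian directions [9]. The final SVD step is Ho–Kalman realization [14]. Using distinct eigenvalues to separate the terms of an autocorrelation appears in scenery reconstruction [15]. The new steps are the lifted behavior, the recursion that prevents cancellation (Lemma 3), and the identity behind Theorem 3 (equation (13)).

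The guarantees require linear-Gaussian latent dynamics, a readout of the current state, and additive independent private behavior. We identify $A$ and the state estimate, but not $g$. Outside Theorem 3, we have no explicit bound on the required horizon or signal strength. The results are theoretical, and performance on recordings remains to be tested.

## Methods

### Relation to the PSID model

In equation (4) of [1], take Gaussian noises and set $x_k=x_k^{(1)}$ and $A=A_{11}$. After normalization, this gives model (1) with a linear $g$. Conditions (M1) and (M2) then follow from the observability and reachability conditions used there.

### The LPSID algorithm

The recording covers times $1-2i$ to $N+i$. We write $\operatorname{avg}$, or a bar, for an average over $k=1,\dots,N$.

**Table 1. Lifted preferential subspace identification.**

1. Replace $z_k$ by $\tilde z_k=z_k-\bar z$. For spike data, also center each channel by its sample mean and use the result in place of $y$.
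2. For $1\le\tau\le i$ and $0\le j\le i$, put $\pi_k=\tilde z_k\tilde z_{k+\tau}$ and compute $\hat K_{\tau,j}=\operatorname{avg}[(\pi_k-\bar\pi)W_kP_{k-j}^T]$.
3. For Theorem 3(b) only, also compute $\hat K'_j=\operatorname{avg}[\tilde z_k\tilde z_{k+1}\,{:}W_k^{\otimes3}P_{k-j}^T{:}]$. Evaluate the Wick product, defined below, with sample covariances.
4. Stack the blocks with $j<i$ to form $\hat{\mathcal H}$, and those with $j\ge1$ to form $\hat{\mathcal H}^+$.
5. Keep the singular values of $\hat{\mathcal H}$ that exceed the threshold, obtaining $\hat U\hat S\hat V^T$. Their number estimates $n_1$.
6. Return $\hat A=\hat S^{-1}\hat U^T\hat{\mathcal H}^+\hat V$ and the state $\hat V^T\hat\Sigma^\dagger P_k$, where $\hat\Sigma=\operatorname{avg}P_kP_k^T$.

The Wick product is taken entrywise. For centered Gaussian variables with covariances $c_{ab}$,

$${:}\xi_1\xi_2\xi_3\xi_4{:}=\xi_1\xi_2\xi_3\xi_4-\sum c_{ab}\,\xi_{a'}\xi_{b'}+\sum c_{ab}c_{a'b'}.$$

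Here $\{a',b'\}$ is the complement of $\{a,b\}$. The sums run over the six pairs and the three pairings, respectively.

### Gaussian facts used in the proofs

Matrix norms are operator norms unless marked $F$. Inner products of functions refer to standard Gaussian measure. The letters $C$ and $c$ denote absolute constants when they appear in bounds. We use Gaussian integration by parts, the Gaussian Poincaré inequality and the following results.

**Hermite expansion [16].** Gaussian $L^2$ is the orthogonal sum of the Hermite spaces $\mathcal P_l$. The derivative $\partial_v$ maps $\mathcal P_l$ to $\mathcal P_{l-1}$ with norm at most $\sqrt l\,|v|$. Let $x,x'$ be jointly Gaussian standard vectors with $\operatorname{Cov}(x',x)=A$. Then $Th(x)=\mathbb E[h(x')\mid x]$ acts on $\mathcal P_l$ as the $l$th symmetric tensor power of $A^T$. Its eigenvalues there lie in $\Pi_l$, and $T^\tau$ has norm at most $\|A^\tau\|^l$ there. Also, $\partial_vT^\tau=T^\tau\partial_{A^\tau v}$.

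**Price's theorem [17].** Let $u,u'$ be jointly Gaussian standard vectors with $\operatorname{Cov}(u',u)=R_t$, where $R_t$ is affine in $t$. If $\phi$, $\psi$ and their weak gradients are square-integrable, then

$$\frac{d}{dt}\mathbb E[\phi(u)\psi(u')]=\mathbb E[\nabla\psi(u')^T\dot R_t\nabla\phi(u)].$$

**Gaussian Hölder inequality [18].** Suppose that the centered, jointly Gaussian vectors $Z_1,\dots,Z_N$ have joint covariance at most $Q\operatorname{diag}(\operatorname{Cov}Z_k)$. Then, for nonnegative measurable $f_k$,

$$\mathbb E\prod_kf_k(Z_k)\le\prod_k\big(\mathbb Ef_k(Z_k)^Q\big)^{1/Q}. \tag{7}$$

Taking $f_k=\exp(\theta F_k)$ with bounded $F_k$ and expanding at $\theta=0$ gives

$$\operatorname{Var}\sum_kF_k(Z_k)\le Q\sum_k\operatorname{Var}F_k(Z_k). \tag{8}$$

By approximation, (8) holds for all square-integrable $F_k$.

## Supplementary Notes

### Supplementary Note 1: The lifted behavior has a linear readout

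Fix $\tau\ge1$. Put $X=(x_0;x_\tau)$, $\Omega=\operatorname{Cov}X$ and $\Phi(X)=g(x_0)g(x_\tau)$. Define

$$H_\tau=\Omega^\dagger\operatorname{Cov}(\Phi,XX^T)\,\Omega^\dagger,\qquad M_\tau=H_\tau\begin{pmatrix}I\\A^\tau\end{pmatrix},\qquad \mathcal R_\tau=\operatorname{Cov}(W_0,X).$$

The matrix $M_\tau$ depends only on $A$ and $g$.

**Lemma 1.** *We have $K_{\tau,j}=\mathcal R_\tau M_\tau A^j\Delta$. Consequently,*

$$\mathcal H=\Gamma\Delta,\qquad\mathcal H^+=\Gamma A\Delta, \tag{9}$$

*where $\Gamma$ stacks the matrices $\mathcal R_\tau M_\tau A^j$.*

*Proof.* The terms of (3) containing $\epsilon$ vanish by independence and centering. Regress $W_0$ and $P_{-j}$ on $X$. The residuals have zero mean and are jointly independent of $X$, so

$$K_{\tau,j}=\mathcal R_\tau H_\tau\operatorname{Cov}(X,P_{-j}).$$

The noises $w_l$ with $l\ge-j$ are independent of $P_{-j}$. Hence $\operatorname{Cov}(X,P_{-j})=(A^j\Delta;A^{j+\tau}\Delta)$. ∎

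When $\|A^\tau\|<1$, the vector $X$ has a density $\varphi_\Omega$, and $H_\tau=\int\Phi\,\nabla^2\varphi_\Omega$. Thus

$$H_\tau=\mathbb E\nabla^2\Phi, \tag{10}$$

with derivatives understood as distributions.

Moreover, $\Omega\prec2I$, so any polynomial times $\varphi_\Omega/\varphi_I$ is square-integrable under $\varphi_I$. By Cauchy–Schwarz, $H_\tau$ is continuous in $g\in L^2$. We may therefore compute (10) on Hermite truncations of $g$ and pass to the limit.

The normalizations also give $\|A\|\le1$ and $\kappa\le\sigma_{n_1}(\Delta)\le\|\Delta\|\le1$.

### Supplementary Note 2: Proof of Theorem 1

We first show that non-resonance separates Hermite degrees.

**Lemma 2.** *Let $A$ be non-resonant. Let $\phi_l,h_l\in\mathcal P_l$, with $\|\phi_l\|\|h_l\|$ growing at most polynomially. If $\sum_{l\ge0}\langle\phi_l,T^\tau h_l\rangle=0$ for all large $\tau$, then $\langle\phi_l,h_l\rangle=0$ for every $l$.*

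*Proof.* The operator $T$ is invertible on the finite-dimensional space $\mathcal P_l$. Its Jordan form therefore gives, for every $\tau\ge0$,

$$c_l(\tau):=\langle\phi_l,T^\tau h_l\rangle=\sum_{\zeta\in\Pi_l}p_\zeta(\tau)\zeta^\tau,$$

where the $p_\zeta$ are polynomials.

Choose $\rho<1$ above the spectral radius of $A$. For large $\tau$, we have $\|A^\tau\|\le\rho^\tau\le1/2$, and so $|c_l(\tau)|\le\|\phi_l\|\|h_l\|\rho^{l\tau}$. For each fixed $d$, the hypothesis then implies

$$\sum_{l\le d}c_l(\tau)=O(\rho^{(d+1)\tau}).$$

The generating function of this finite sum has no pole of modulus less than $\rho^{-(d+1)}$. Since the sets $\Pi_l$ are disjoint, terms from different degrees cannot cancel a pole. Hence $p_\zeta=0$ whenever $\zeta\in\Pi_l$, $l\le d$ and $|\zeta|>\rho^{d+1}$.

For a given $l$, take $d\ge l$ large enough to cover all of $\Pi_l$. Then $c_l$ vanishes identically, including at $\tau=0$. ∎

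**Lemma 3.** *Let $A$ be non-resonant. If $M_\tau v=0$ for all large $\tau$, then $g$ is constant along $v$.*

*Proof.* Write $g=\sum_lg_l$ in Hermite components, and set $g_{-1}=0$. Pair each of the two block rows of $H_\tau(v;A^\tau v)=0$ with $v$. For polynomial $g$, equation (10) shows that the resulting quantities are

$$\langle\partial_v^2g,T^\tau g\rangle+\langle\partial_vg,T^\tau\partial_{A^\tau v}g\rangle$$

and

$$\langle\partial_vg,T^\tau\partial_vg\rangle+\langle g,T^\tau\partial_{A^\tau v}\partial_vg\rangle.$$

Use $T^\tau\partial_{A^\tau v}=\partial_vT^\tau$, move $\partial_v$ across the inner product, and pass to general $g$ as in Note 1. For all large $\tau$, we obtain the absolutely convergent identities

$$\sum_{l\ge0}\big\langle\partial_v^2g_{l+2}+\partial_v^*\partial_vg_l,\;T^\tau g_l\big\rangle=0,$$

$$\sum_{l\ge0}\big\langle\partial_vg_{l+1}+\partial_v^*g_{l-1},\;T^\tau\partial_vg_{l+1}\big\rangle=0.$$

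In each $l$th summand, both functions lie in $\mathcal P_l$, so Lemma 2 applies to both series. Put

$$a_l=\langle\partial_v^2g_{l+2},g_l\rangle,\qquad b_l=\|\partial_vg_l\|^2.$$

The two conclusions of Lemma 2 are

$$a_l+b_l=0,\qquad b_{l+1}+a_{l-1}=0\qquad(l\ge0).$$

Thus $b_{l+2}=b_l$. We have $b_0=0$, and $a_{-1}=0$ gives $b_1=0$. Every $g_l$ is therefore constant along $v$, and so is their $L^2$ sum. ∎

*Proof of Theorem 1.* Choose $\tau_0\ge i_0$ such that $\|A^\tau\|\le\kappa^2/4$ for all $\tau\ge\tau_0$. Consider

$$\mathcal N=\{v:M_\tau A^jv=0\text{ for all }\tau\ge\tau_0\text{ and }0\le j<n_1\}.$$

This subspace is $A$-invariant by Cayley–Hamilton. Lemma 3 and (M1) give $\mathcal N=\{0\}$. Finitely many of the kernels already have zero intersection. Hence there are $\tau_1$ and $\gamma_0>0$, depending only on $(A,g,\tau_0)$, such that

$$\sum_{\tau=\tau_0}^{\tau_1}\sum_{j<n_1}|M_\tau A^jv|^2\ge\gamma_0^2|v|^2. \tag{11}$$

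Set $i_*=\max(\tau_1,n_1)$ and take $i\ge i_*$. Let $\Delta_0$ be the covariance in (M2). For $\tau_0\le\tau\le\tau_1$, the window $W_0$ contains the $i_0$ samples before time 0 and the $i_0$ samples before time $\tau$. These two sets are disjoint. The corresponding rows of $\mathcal R_\tau$ form

$$\begin{pmatrix}\Delta_0^T&(A^\tau\Delta_0)^T\\F&\Delta_0^T\end{pmatrix},\qquad\|F\|\le1.$$

With the upper right block set to zero, this matrix has a left inverse of norm at most $\kappa^{-1}+\kappa^{-2}\le2\kappa^{-2}$. The removed block has norm at most $\kappa^2/4$. Therefore $\sigma_{2n_1}(\mathcal R_\tau)\ge\kappa^2/4$.

Together with (11), this gives $\sigma_{n_1}(\Gamma)\ge\gamma_0\kappa^2/4$. By (9), $\mathcal H$ has rank $n_1$, and we may take $\sigma_*=\gamma_0\kappa^3/4$.

Finally, put $L=S^{-1}U^T\Gamma$. Then $L\Delta=V^T$ and $L^{-1}=\Delta V$. Equation (4) follows from (9) and $\mathbb E[x_k\mid P_k]=\Delta\Sigma^\dagger P_k$. ∎

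For vector-valued behavior, stack the matrices of all coordinates. The same proof applies, with Lemma 3 used on each coordinate and (M1) required only of the full vector.

### Supplementary Note 3: The moment order and non-resonance are needed

**Lower orders fail.** Let $n_1=1$ and let $g$ be the fourth Hermite polynomial. The conditional expectation of a quadratic polynomial in $y$ given $x_k$ has degree at most two, so it is orthogonal to $g(x_k)$. Also, replacing $(x,y)$ by $(-x,-y)$ preserves the law and leaves $z$ unchanged. Products of two behavior samples are therefore uncorrelated with $y$. All cross-cumulants of total order at most three vanish.

**Resonance can hide a mode.** Let $\xi_1,\xi_2,\xi_3$ be unit-variance Gaussian autoregressions with coefficients $1/2$, $1/8$ and $1/2$. Make $\xi_3$ independent of the others. Give the noises of $\xi_1$ and $\xi_2$ a small nonzero correlation, so that $\beta=\mathbb E\xi_1\xi_2\ne0$. Let $y$ be a multiple of $\xi$, and set

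$$g=\xi_2-\frac\beta2\,\xi_1(\xi_3^2-1).$$

The three partial derivatives of $g$ are linearly independent, so (M1) holds. Invertibility of $A$ gives (M2).

We compute (10) in the coordinates $\xi$. Entries with exactly one derivative in $\xi_3$ vanish by symmetry. The entries with two such derivatives form

$$\beta^2\begin{pmatrix}-8^{-\tau}&4^{-\tau}\\4^{-\tau}&-2^{-\tau}\end{pmatrix}.$$

This matrix annihilates $(1;2^{-\tau})$. The third coordinate direction is thus an eigenvector of $A$ in the kernel of every $M_\tau$. Hence $\operatorname{rank}\mathcal H\le2<n_1$.

### Supplementary Note 4: Proof of Theorem 2

#### Decoupling the samples

Say that a sequence $Z_k$ has *spectral bound* $M$ if $\operatorname{Var}\sum_k a_k^TZ_k\le M\sum_k|a_k|^2$. By Cauchy–Schwarz, concatenating sequences adds their spectral bounds.

**Lemma 4.** *Let $1\le\tau\le i$ and $0<t\le1$. Let $\ell_k$ have at most four coordinates, each a fixed unit-norm linear combination of at most $2i+1$ consecutive neural samples at fixed offsets from $k$. Let $\xi_k$ be independent standard Gaussian vectors, independent of the model. Then (7) and (8) hold for functions of $(x_k,x_{k+\tau},\ell_k+t\xi_k)$, with $Q=Cq/t^2$.*

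*Proof.* Whiten $x_{k+\tau}-A^\tau x_k$ on its support and call the result $d_k$. Then $(x_k,d_k)$ is standard Gaussian and determines $(x_k,x_{k+\tau})$.

The sequence $x$ has spectral bound $2\sum_j\|A^j\|$. The sequence $d$ has spectral bound $\tau$, because its terms are independent within each residue class modulo $\tau$. By (2), each coordinate of $\ell$ has spectral bound $2i+1$. Thus $Z_k=(x_k,d_k,\ell_k+t\xi_k)$ has spectral bound $Cq$.

Each coordinate of $\ell_k$ has variance at most one. Therefore

$$\operatorname{Var}\big(a^T(x_k;d_k)+b^T(\ell_k+t\xi_k)\big)\ge(|a|-2|b|)_+^2+t^2|b|^2\ge\frac{t^2}{6}(|a|^2+|b|^2).$$

Hence $\operatorname{Cov}Z_k\succeq t^2I/6$, which verifies the hypothesis of (7). ∎

#### Estimating the moment matrices

Put $\varrho=\sqrt{q(p+\log(1/\delta))/N}$. Each block of $\mathcal H$ has norm at most $C$, so $\sigma\le Ci$. For large $C_0$, the assumption $e\le\sigma/4$ therefore implies $\varrho\le1$.

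Condition on $\epsilon$. Fix $\tau$ and $j$, and put $B_k=W_kP_{k-j}^T-\mathbb EW_kP_{k-j}^T$. Let $\phi_k$ be any functions of $(x_k,x_{k+\tau})$ bounded by 9.

For unit vectors $a,b$, add independent standard Gaussian noises to the two factors $a^TW_k$ and $b^TP_{k-j}$ in $\phi_ka^TB_kb$. Subtract the mean and call the result $F_k$. It satisfies $\mathbb E\exp(\theta F_k)\le\exp(C\theta^2)$ for $|\theta|\le c$. Lemma 4 with $t=1$ gives

$$\mathbb E\exp\Big(\theta\sum_kF_k\Big)\le\exp(CNq\theta^2),\qquad|\theta|\le c/q.$$

Averaging over the added noises recovers the original centered summands. By Jensen's inequality, their sum satisfies the same bound. Apply the Chernoff bound and take a union bound over two $1/4$-nets of unit spheres, each with at most $9^p$ points. This yields

$$\|\operatorname{avg}(\phi_kB_k-\mathbb E\phi_kB_k)\|\le C\varrho. \tag{12}$$

Since $\log i\le p$, inequality (12) holds with probability at least $1-\delta/2$ simultaneously for all $\tau,j$ and the three choices of $\phi_k$ used below. The same argument gives $|\bar g|\le C\varrho$ and $\|\hat\Sigma-\Sigma\|\le C\varrho$ with probability at least $1-\delta/2$, where $\bar g=\operatorname{avg}g(x_k)$.

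Let $h_k=g(x_k)+\epsilon_k-\bar\epsilon$, so that $\tilde z_k=h_k-\bar g$. Then

$$\hat K_{\tau,j}=\operatorname{avg}(h_kh_{k+\tau}B_k)-\bar g\operatorname{avg}\big((h_k+h_{k+\tau})B_k\big)+(\bar g^2-\bar\pi)\operatorname{avg}B_k.$$

The last two terms have norm $O(\varrho)$, by (12) and $\|\mathbb E\phi_kB_k\|\le C$. The mean of the first term is $K_{\tau,j}+O(i/N)$, because

$$\mathbb EB_k=0,\qquad\operatorname{avg}(\epsilon_k-\bar\epsilon)=0,\qquad|\operatorname{avg}(\epsilon_{k+\tau}-\bar\epsilon)|\le2i/N.$$

Each block therefore has error $O(\varrho)$. Stacking $i^2$ blocks shows that $\hat{\mathcal H}$ and $\hat{\mathcal H}^+$ have error at most $e$. So does $\hat\Sigma$.

#### Passing from moments to dynamics

This step is deterministic and uses only (9) and the error bounds. By Weyl's inequality, $\hat{\mathcal H}$ has $n_1$ singular values at least $3\sigma/4$, and its other singular values are at most $e$. The estimated dimension is thus $n_1$.

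Put $G=\hat U^T\mathcal H\hat V=(\hat U^T\Gamma)(\Delta\hat V)$. Since $\|G-\hat S\|\le e$, we have $\|G^{-1}\|\le2/\sigma$. Define $L=(\Delta\hat V)^{-1}=G^{-1}\hat U^T\Gamma$. Then

$$L\Delta-\hat V^T=G^{-1}\hat U^T(\mathcal H-\hat{\mathcal H})(I-\hat V\hat V^T).$$

Hence $\|L\Delta-\hat V^T\|\le2e/\sigma\le1/2$. It follows that $\|L\|\le3/(2\kappa)$, while $\|L^{-1}\|\le1$. Furthermore,

$$\hat A-LAL^{-1}=\hat S^{-1}\big[\hat U^T(\hat{\mathcal H}^+-\mathcal H^+)\hat V+(G-\hat S)LAL^{-1}\big].$$

The norm of this matrix is at most $\frac{4e}{3\sigma}\cdot\frac5{2\kappa}$. Changing basis proves (5). The state-map bound follows from $\|\hat\Sigma^{-1}\|\le2/\nu$ and $\|\hat\Sigma^{-1}-\Sigma^{-1}\|\le2e/\nu^2$. ∎

#### Linear dependence on the channel count is necessary

Let $\xi$ consist of $n_y$ independent unit-variance autoregressions with coefficient $1/2$. For an unknown unit vector $v$, set $y=\xi/\sqrt3$, $x=v^T\xi$ and $z=\operatorname{sign}x$. The parameters $(A,g,i_0,\kappa)$ do not depend on $n_y$, and the row space of $\Delta$ determines the line through $v$.

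Choose $v$ uniformly among $2^{cn_y}$ unit vectors with pairwise absolute inner products at most $1/2$. The neural activity is independent of $v$, and each behavior sample adds at most one bit. By Fano's inequality, recovering this row space to a small constant angle with probability $2/3$ needs $\Omega(n_y)$ samples.

### Supplementary Note 5: Proof of Theorem 3

Put $\mathcal R=\operatorname{Cov}(W_0,(u_0;u_1))$ and $J=(C_z;C_zA)$. The assumption $\kappa_1>0$ implies $\|R\|<1$. The normalizations give $\kappa_1\le1$ and $\|J\|\le\sqrt2$.

For a standard Gaussian pair with $\operatorname{Cov}(u',u)=R'$, let $H(R')=\mathbb E\nabla^2[f(u)f(u')]$. The proof of Lemma 1 gives

$$K_{1,j}=\mathcal R\,H(R)JA^j\Delta.$$

If $R'$ is symmetric, the pair is exchangeable. Consequently,

$$H(R')=\begin{pmatrix}a&b\\b&a\end{pmatrix},\qquad b=\mathbb E[\nabla f(u)\nabla f(u')^T]=b^T.$$

The block rows of $H(R')J$ are $F_1=aC_z+bC_zA$ and $F_2=bC_z+aC_zA$. A single time shift eliminates $a$:

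$$F_2-F_1A=bC_z(I-A^2). \tag{13}$$

Suppose that $b\succeq\gamma I$. Apply (13) to $A^jv$ for $0\le j\le i-2$ and use the triangle inequality. This gives

$$\gamma\omega\mu\,|v|\le2\Big(\sum_{j<i}|H(R')JA^jv|^2\Big)^{1/2}. \tag{14}$$

**Part (a).** Take $R'=R$. On $\mathcal P_{l-1}$, the transition operator of the pair is symmetric, with eigenvalues at least $\lambda^{l-1}$. Therefore

$$b\succeq\sum_{l\ge1}\lambda^{l-1}\mathbb E\nabla f_l\nabla f_l^T.$$

A nonzero null vector of this sum would be a direction along which $f$ is constant, contrary to the minimality of $m$. Thus $\gamma>0$. Combining (14) with the singular-value bounds for $\mathcal R$ and $\Delta$ proves (a).

**Part (b).** Split $R=R_s+R_a$ into symmetric and antisymmetric parts, and write $H_t=H(R_s+tR_a)$ for $0\le t\le1$. These cross-covariances are convex combinations of $R$ and $R^T$, so they are admissible. Both $\|R_a\|$ and $\|R_s-I\|$ are at most $\eta$.

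Price's theorem on the segment from $I$ to $R_s$ shows that the block $b$ of $H_0$ is within $\eta\Lambda$ of $\mathbb E\nabla f\nabla f^T$. By (6), $b\succeq\gamma I$, so (14) holds for $H_0$.

Apply Price's theorem twice to $H_t$. Each block of $\ddot H_t$ pairs derivatives of $f$ of orders $(4,2)$, $(3,3)$ or $(2,4)$ through two factors of $R_a$. By Cauchy–Schwarz, each block has norm at most $\eta^2\Lambda$. Taylor's formula at $t=1$ then gives

$$\|H_0-H_1+\dot H_1\|\le\eta^2\Lambda. \tag{15}$$

Let $H^{(4)}=\mathbb E\nabla^4[f(u_0)f(u_1)]$, arranged as a $(2m)^3\times2m$ matrix. By Price's theorem, $\dot H_1$ is a contraction of this tensor with $R_a$. Hence

$$|\dot H_1v'|\le\sqrt m\,\eta\,|H^{(4)}v'|$$

for every $v'$. Gaussian integration by parts identifies the population version of the additional blocks:

$$K'_j=\mathcal R^{\otimes3}H^{(4)}JA^j\Delta.$$

The extended matrices therefore still satisfy (9), with an extended $\Gamma$. Combining (14), (15) and $\eta\le2$ gives

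$$\gamma\omega\mu\,|v|\le2\sqrt{5m}\,\kappa_1^{-3}|\Gamma v|+2\sqrt{2i}\,\eta^2\Lambda\,|v|.$$

By (6), the last term is at most half of the left side. Since $4\sqrt5<9$, the singular-value bound follows.

It remains to estimate the additional blocks. Condition on $\epsilon$. Each entry of $\hat K'_j$ is a fixed polynomial in a bounded number of averages. Each average involves a bounded function of $(x_k,x_{k+1})$ times at most four neural coordinates. Replacing these averages by their means gives the population entry up to $O(1/N)$, as in Note 4.

Each average has mean $O(1)$. Adding an independent noise to each neural factor and applying Lemma 4 bounds its variance by $Cq/N$. There are at most $2ip^4$ entries. By Chebyshev's inequality, with probability at least $1-\delta/2$, all the averages have error at most

$$t=C\sqrt{qip^4/(N\delta)}.$$

Since $\sigma\le C\sqrt{ip^4}$, the assumption $e\le\sigma/4$ forces $t\le1$ when $C_0$ is large. Each entry then has error $O(t)$, and the total Frobenius error is $O(\sqrt{ip^4}\,t)$. This bound also dominates the error of the original blocks. The deterministic step of Note 4 finishes the proof. ∎

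### Supplementary Note 6: Proof of Theorem 4

Let $D$ multiply channel $c$ by $\mathbb E\psi_c'(y_{k,c})$. The Gaussian process $Dy$ satisfies the model assumptions with $\alpha\kappa$ in place of $\kappa$. We show that the empirical spike matrices are within $e$ of the population matrices of $Dy$. Theorem 1 and the deterministic step of Note 4 then give the result.

**Bias.** Fix a block. Let $X$ be a whitened version of $(x_0,x_\tau)$, of dimension at most $2n_1$. Stack the distinct neural coordinates in the block as $Y=BX+\xi$, with $\xi$ independent of $X$. Then

$$\|B\|\le1,\qquad\operatorname{Cov}\xi\preceq I,\qquad|B_a|\le\chi\text{ for each row }B_a.$$

Let $\tilde s$ be the corresponding spikes minus their means. Conditional independence gives

$$\mathbb E[\tilde s\tilde s^T\mid X]=h(X)h(X)^T+G(X)+\operatorname{diag}(d_a(X)),$$

where

$$h(X)=\mathbb E[\tilde s\mid X],\qquad G(X)=\operatorname{Cov}_\xi\psi(BX+\xi),\qquad d_a(X)=\mathbb E[\psi_a(1-\psi_a)\mid X].$$

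We bound the covariance of each term with $\Phi=g(x_0)g(x_\tau)$, using $|\Phi|\le1$. Let $v,v'$ be unit vectors.

The coordinate $h_a$ is a function of $B_aX$ whose second derivative is at most one in absolute value and whose mean derivative is $D_{aa}$. Applying the Poincaré inequality twice gives

$$\mathbb E|h(X)-DBX|^2\le\sum_a|B_a|^4\le2n_1\chi^2.$$

Both $v^Th(X)$ and $v^TDBX$ have variance at most one. Hence $\operatorname{Cov}(\Phi,hh^T)$ is within $C\sqrt{n_1}\chi$ of $\operatorname{Cov}(\Phi,DYY^TD)$.

The Poincaré inequality in $\xi$ gives $G(X)\preceq I$ and

$$\operatorname{Var}_\xi\big(v^T[\psi(BX+\xi)-\psi(\xi)]\big)\le\sum_av_a^2(B_aX)^2.$$

Therefore $\mathbb E|v^T(G(X)-G(0))v'|\le2\chi$, and $\|\operatorname{Cov}(\Phi,G)\|\le4\chi$.

Finally, each $d_a$ is $\chi$-Lipschitz, so the diagonal term contributes at most $\chi$. Each block thus has bias $O(\sqrt{n_1}\chi)$, and each stacked matrix has bias $O(i\sqrt{n_1}\chi)$.

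**Sampling error.** We may assume $N\ge q$. Condition on $\epsilon$. Each empirical entry is a fixed polynomial in bounded averages of the form $\operatorname{avg}[\phi_k\times\text{at most two spikes}]$, where $\phi_k$ is a bounded function of $(x_k,x_{k+\tau})$. At the means of these averages, the polynomial equals the population entry up to $O(i/N)$.

Given $(x,y)$, such an average has variance $O(1/N)$, because each spike occurs in at most two summands. Its conditional mean averages $\phi_k$ times a bounded $C$-Lipschitz function of at most two neural coordinates.

Add noise of size $t$ to those coordinates. This changes the average by $O(t)$ in $L^2$, and Lemma 4 bounds the resulting variance by $Cq/(Nt^2)$. With $t=(q/N)^{1/4}$, each entry has root-mean-square error $O((q/N)^{1/4})$. There are $O(i^2p^2)$ entries, so Markov's inequality for the squared Frobenius error gives the second term of $e$. ∎

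### Supplementary Note 7: Proof of Theorem 5

Put $\theta=1/(16r)$, $\lambda=\cos\theta$ and $M=(1+\lambda)/(1-\lambda)=O(r^2)$. Let $\xi$ consist of $2r$ independent unit-variance autoregressions with coefficient $\lambda$, and set $y=\xi/\sqrt M$.

Choose $\mathcal S$ uniformly and let $x=\xi_{\mathcal S}$. Independently choose a uniformly random function $F:\{\pm1\}^r\to\{0,1\}$. Set $z_k=F(\operatorname{sign}x_k)$, so that $g$ is this function minus its mean. Part 2 is immediate.

**Part 1.** Let $D_aF\in\{-1,0,1\}$ be the change in $F$ when coordinate $a$ goes from $-1$ to $1$. By Hoeffding's inequality, except with probability $r\exp(-2^{r-4})$, each $D_aF$ is nonzero on at least a quarter of its inputs. Fix such an $F$.

We apply Theorem 3(a) with $C_z=I$ and $R=\lambda I$. In this case, $\gamma$ is the smallest eigenvalue of $b=\mathbb E[\nabla g(x_0)\nabla g(x_1)^T]$. The distributional derivative $\partial_ag$ is $D_aF$ times a Dirac mass at $x_a=0$. Hence, for $a\ne a'$,

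$$|b_{aa'}|\le\frac1{2\pi},\qquad b_{aa}=\frac{\mathbb E[D_aF(\operatorname{sign}x_0)\,D_aF(\operatorname{sign}x_1)]}{2\pi\sin\theta}.$$

Each coordinate changes sign in one step with probability $\theta/\pi$. The numerator is therefore at least $1/4-2r\theta/\pi\ge3/16$, which gives $b_{aa}\ge3r/(2\pi)$. By Gershgorin's theorem, $\gamma\ge r/\pi$. In particular, $g$ is constant along no direction, so (M1) holds and $m=r$.

With $i=2$, the other constants can be taken to satisfy

$$\kappa=\frac{\lambda}{\sqrt M},\qquad\kappa_1\ge\frac{1-\lambda}{\sqrt M},\qquad\omega=1,\qquad\mu=\sin^2\theta,\qquad q=O(r^2).$$

Thus $\sigma\ge r^{-O(1)}$. By Note 4, $r^{O(1)}$ samples give $\|L\Delta-\hat V^T\|\le1/4$ with probability at least $0.95$.

Consider the columns of $L\Delta$ that correspond to $y_{k-1}$. Those outside $\mathcal S$ are zero. Those in $\mathcal S$ form a square matrix $L'$, and the matching columns for $y_{k-2}$ form $\lambda L'$. Since $L\Delta\hat V=I$, we have $(1+\lambda^2)L'L'^T\succeq I$. Every column of $L'$ therefore has norm at least $1/\sqrt2$. Thresholding the corresponding column norms of $\hat V^T$ at $1/3$ recovers $\mathcal S$.

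**Part 3.** Fix $\mathcal S$. Among $N$ independent draws, some sign pattern repeats with probability at most $N^22^{-r}$. Given neural samples with no repetition, the behavior values are independent fair bits. The law of the data is thus within total variation $N^22^{-r}$ of a law that does not depend on $\mathcal S$. Under that law, any estimator succeeds with probability at most $\binom{2r}{r}^{-1}$.

**Part 4.** Reveal $\mathcal S$ to the decoder. The training data disclose at most $N$ values of $F$, and all its other values remain independent fair bits. A sign pattern in an independent recording is uniform, so it appeared in training with probability at most $N2^{-r}$. On every other pattern, the decoder has accuracy $1/2$. ∎
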